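\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\title{Compact Linear Programs for Discrete Barycenters in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact Wasserstein barycenter of finitely many discrete measures can be found by linear programming. Borgwardt and Patterson showed that, for evenly weighted measures on a regular grid of fixed dimension, a program of polynomial size suffices and can be solved in strongly polynomial time. For arbitrary data, the known programs have exponential size. The polynomial-time algorithms found since then generate variables adaptively, and their bounds on the number of iterations depend on the bit length of the input.

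We remove the assumptions on the grid and on the weights. For any weights and any measures in $\R^d$ with $N$ support points in total, we construct an exact linear program of size $(dN)^{O(d)}$. Its matrix has entries in $\{0,\pm1\}$, and the masses appear only in the right-hand side. As a consequence, a sparse barycenter can be computed deterministically in strongly polynomial time in every fixed dimension. We also prove, without complexity assumptions, that a program that is valid for all masses needs size $N^{\Omega(d)}$ in the worst case. So the exponent is optimal up to a constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

The task of averaging several probability distributions with respect to a transport cost comes up in machine learning and imaging \cite{cd}, in matching problems from economics \cite{coo}, and in facility location \cite{abm}. The resulting averages are the Wasserstein barycenters of Agueh and Carlier \cite{ac}. For distributions of finite support, they are described by a linear program (LP) with one variable for each way to pick a point from every distribution. Borgwardt and Patterson \cite{bp} studied how far such programs can be shrunk without a loss of exactness. We show that, in fixed dimension, they can be shrunk to polynomial size for all data.

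\subsection{The Discrete Barycenter Problem}

Let $P_1,\dots,P_n$ be probability measures on $\R^d$, where $P_i$ has masses $\mu_{i1},\dots,\mu_{ip_i}$ on distinct points $x_{i1},\dots,x_{ip_i}$. We write $I$ for the set of all index pairs $(i,j)$ and $N=|I|=\sum_i p_i$. A \emph{mass vector} is a vector $\mu\in\R^I_{\ge0}$ with $\sum_j\mu_{ij}=1$ for all $i$; zero entries are allowed. We assume $N>n$, since otherwise every measure is a single point.

Given weights $\lambda_1,\dots,\lambda_n>0$ of sum one, a \emph{barycenter} is a minimizer of
\[
\varphi(\mu)=\min_{P}\ \sum_{i=1}^n\lambda_i\,W_2(P,P_i)^2 .
\]
Here $P$ ranges over the probability measures on $\R^d$ with finite second moment, and $W_2(P,P_i)^2$ is the least expected squared Euclidean distance under a coupling of $P$ and $P_i$.

\medskip
\noindent\textbf{Discrete Barycenter Problem}

\smallskip
\textbf{Input:} Points $x_{ij}\in\R^d$, a mass vector $\mu$, weights $\lambda$.

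\smallskip
\textbf{Output:} A barycenter of $P_1,\dots,P_n$ for the weights $\lambda$.

\subsection{Combinations and Weighted Means}

A \emph{combination} is an element $s=(s_1,\dots,s_n)$ of $S^*=\prod_i\{1,\dots,p_i\}$. Its incidence vector $\chi(s)\in\{0,1\}^I$ has ones in the positions $(i,s_i)$. For a family $\gamma=(\gamma_{ij})_{(i,j)\in I}$ of numbers, vectors, or elements of an abelian group, we use the abbreviation
\[
\gamma(s)=\sum_{i=1}^n\gamma_{is_i}
\]
throughout. For real $\gamma$, this is the scalar product $\ip{\gamma}{\chi(s)}$.

Let $a_{ij}=\lambda_ix_{ij}$ and $\xi_{ij}=\lambda_i\|x_{ij}\|^2$. Then $a(s)$ is the \emph{weighted mean} of the points chosen by $s$. Sending a unit of mass from $a(s)$ to each of these points costs
\[
c_s=\sum_{i=1}^n\lambda_i\|x_{is_i}-a(s)\|^2=\xi(s)-\|a(s)\|^2 .
\]
This leads to the multi-marginal transport problem, which we refer to by its name in \cite{bp}:
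\begin{equation}\label{LPgen}\tag{general}
\min\ \sum_{s\in S^*}c_sw_s\qquad\text{s.t.}\qquad\sum_{s\in S^*}w_s\,\chi(s)=\mu,\qquad w\ge0 .
\end{equation}
Its constraint matrix has rank $N-n+1$. A barycenter with at most that many support points is called \emph{sparse}. The following is standard; see \cite{ac,abm} and \cite[Theorem 2]{bp}.

\begin{proposition}\label{prop:mot}
The optimal value of LP \eqref{LPgen} is $\varphi(\mu)$. The barycenters are exactly the measures obtained from an optimal solution $w$ by placing mass $w_s$ on $a(s)$ for each $s\in S^*$.
\end{proposition}

\subsection{Linear Programs and Exact Algorithms}\label{sec:prior}

Fix the points and the weights. By a \emph{model} we mean a linear program whose optimal value is $\varphi(\mu)$ for every mass vector $\mu$, and which depends on $\mu$ only through a right-hand side that is affine in $\mu$. LP \eqref{LPgen} is a model. So are LP (original) from \cite{abm}, and LPs (reduced) and (hybrid) from \cite{bp}.

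If all weighted means are distinct, the data is said to be in \emph{general position}. Each of these four models then has at least $\prod_ip_i$ variables. Structure in the data can help. If the measures lie on a regular grid of side length $K$ and $\lambda_i=1/n$, the weighted means lie on a grid with $(nK-n+1)^d$ points. For fixed $d$, this gives a model with $O(n^{d+1}K^{2d})$ variables, and an algorithm that is strongly polynomial in $n$ and $K$ \cite[Theorem 6]{bp}.

Later work on arbitrary data keeps the exponential model and avoids writing it down. Column generation is studied in \cite{bp-cg,bp-ip}. Altschuler and Boix-Adser\`a \cite{ab-poly} gave the first polynomial-time algorithm in fixed dimension. They apply the ellipsoid method to the dual of LP \eqref{LPgen} and separate by overlaying power diagrams. Recently, W\"arns\"ater, Ringh, and Karlsson \cite{wrk} gave a second one, which halves a duality gap by solving an LP on a support that is updated in each iteration. In both cases, the bound on the number of iterations grows with the bit length of the input. The general techniques for LPs given by an oracle \cite{ft,dvz} remove the dependence on the objective function. In the dual of LP \eqref{LPgen}, however, the objective is $\mu$, and the coordinates and weights are part of the constraints.

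If $d$ is part of the input, the problem is NP-hard \cite{ab-hard}. Approximation algorithms for this case are given in \cite{b,wx}. For $d=1$, the problem is solved by sorting. To our knowledge, no model of subexponential size and no strongly polynomial algorithm has been published for arbitrary data in any dimension $d\ge2$.

\subsection{Contributions and Outline}

We extend \cite[Theorem 6]{bp} from evenly weighted grid data to all data, and we determine the worst-case size of a smallest model in fixed dimension up to a constant factor in the exponent.

In \textbf{Section \ref{sec:lp}}, we construct a new program, LP \eqref{LPcomp}. We round the points on at most $N$ scales. On each scale, a combination is represented by a short fingerprint, and the program routes mass through a layered network of these fingerprints.

\textbf{Section \ref{sec:exact}} shows that the program is exact, and that a barycenter can be read off from each optimal solution (Theorem \ref{thm:exact}). Exponentially many combinations may share a fingerprint. But the fingerprints only have to distinguish between combinations of small reduced cost, and only up to the current scale. For every other combination, the reduced cost pays for the error made on that scale.

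\textbf{Section \ref{sec:size}} is about model sizes. LP \eqref{LPcomp} has $(dN)^{O(d)}$ variables and constraints, even for irrational data (Theorem \ref{thm:size}). Conversely, for each fixed $d\ge4$ there is grid data for which every model has $\Omega(N^{0.29d})$ inequalities (Theorem \ref{thm:lower}).

In \textbf{Section \ref{sec:time}}, we show that LP \eqref{LPcomp} can be set up and solved in strongly polynomial time for fixed $d$ (Theorem \ref{thm:strong}). The constant in the exponent is large, and we do not claim a practical advantage over \cite{ab-poly,wrk}. \textbf{Section \ref{sec:conc}} contains some remarks and open questions.

Several of our tools are known. The cell count in Lemma \ref{lem:few} is the geometric idea behind the oracle of \cite{ab-poly}, and an estimate related to the second half of its proof appears in \cite[Lemma 4.1]{wrk}. Skipping irrelevant scales through clustering is common in computational geometry; see \cite{hp}. Our fingerprints are a standard form of universal hashing \cite{cw}, and families of hash functions were used for extended formulations in \cite{kpt}. The cones $\K(X)$ follow the lifting of Lov\'asz and Schrijver \cite{ls}, and we describe them through flows as in \cite{mrc}. The lower bound rests on the bounds for the correlation polytope in \cite{fmptw,kw} and on a grouping of bits from \cite{ght}. What is new is the multi-scale program, the proof of its exactness, and the barycenter instances in the lower bound.

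\section{A Compact Linear Program}\label{sec:lp}

The construction has three steps: rounding the points, assigning fingerprints to the combinations, and linking the fingerprints of consecutive scales. The first two do not use the masses.

\subsection{Rounding on Few Levels}\label{sec:levels}

For \emph{levels} $k=0,1,\dots,m$, we define an accuracy $\varepsilon_k$ and a decomposition
\[
a_{ij}=b^k_{ij}+r^k_{ij}
\]
into a rounded point and a remainder. We start with $b^0_{ij}=0$, $r^0_{ij}=a_{ij}$, and $\varepsilon_0=n\max_{(i,j)}\|a_{ij}\|_1$. Note that $\varepsilon_0>0$, because $N>n$.

Let $k\ge1$ and $\varepsilon_{k-1}>0$. Form a graph on $I$ in which $(i,j)$ and $(i,j')$ are adjacent if $\|a_{ij}-a_{ij'}\|_\infty<5\varepsilon_{k-1}$. There are no edges between different measures. The connected components are the \emph{$k$-clusters}. Let $\rho^k_i(j)$ be the smallest $j'$ such that $(i,j')$ is in the $k$-cluster of $(i,j)$. The \emph{$k$-representative} of a combination $s$ is
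\[
s^{[k]}=\big(\rho^k_1(s_1),\dots,\rho^k_n(s_n)\big)\in S^* .
\]
We only round the offset of a point within its cluster. Set
\[
o^k_{ij}=a_{ij}-a_{i\rho^k_i(j)},\qquad D_k=\max_{(i,j)}\|o^k_{ij}\|_\infty,\qquad \varepsilon_k=\frac{D_k}{5N^2},\qquad \delta_k=\frac{\varepsilon_k}{dn}.
\]
If $D_k>0$, let $v^k_{ij}=\lfloor o^k_{ij}/\delta_k\rfloor\in\Z^d$, rounded in each coordinate. If $D_k=0$, let $v^k_{ij}=0$ and let $m=k$ be the last level. In both cases,
\[
b^k_{ij}=a_{i\rho^k_i(j)}+\delta_kv^k_{ij},\qquad r^k_{ij}=o^k_{ij}-\delta_kv^k_{ij}.
\]
The rounded mean of a combination is therefore
\begin{equation}\label{eq:rounded}
b^k(s)=a(s^{[k]})+\delta_k\,v^k(s).
\end{equation}
The ratio $\varepsilon_{k-1}/\varepsilon_k$ can be arbitrarily large. This keeps the number of levels independent of the sizes of the numbers.

\begin{lemma}\label{lem:levels}
The construction ends at a level $m\le N$, and it has the following properties.
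\begin{enumerate}
\item[(i)] $\|r^k_{ij}\|\le\varepsilon_k/n$ for $0\le k\le m$.
\item[(ii)] $\varepsilon_k\le\varepsilon_{k-1}/N$ and $\|v^k_{ij}\|_\infty\le U:=5dnN^2$ for $1\le k\le m$.
\item[(iii)] $r^m_{ij}=0$ for all $(i,j)$, and $s^{[m]}=s$ for all $s\in S^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two members of a $k$-cluster are joined by a path of fewer than $N$ edges, so $D_k<5N\varepsilon_{k-1}$. This gives $\varepsilon_k\le\varepsilon_{k-1}/N$, and it gives $D_k<D_{k-1}$ for $k\ge2$. As the accuracies decrease, the $k$-clusters refine the $(k-1)$-clusters. The refinement is strict, because the partition into clusters determines $D_k$. There are at most $N$ clusters, so $m\le N$.

Claim (i) is clear for $k=0$. For $1\le k<m$, we have $\|r^k_{ij}\|\le\sqrt d\,\delta_k\le\varepsilon_k/n$. The coordinates of $o^k_{ij}/\delta_k$ lie in $[-U,U]$, and $U$ is an integer, so the same holds for $v^k_{ij}$. Finally, $D_m=0$ means that all offsets vanish. Since the points of each measure are distinct, all $m$-clusters are singletons.
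\end{proof}

\subsection{Fingerprints}\label{sec:finger}

By \eqref{eq:rounded}, the rounded mean is determined by $v^k(s)$ and $s^{[k]}$. For fixed $d$, the former takes polynomially many values. The latter may take exponentially many, so we hash it.

Choose a bijection $\nu:I\to\{1,\dots,N\}$ and, by Bertrand's postulate, a prime $q$ with $N^{4d+2}\le q\le2N^{4d+2}$. Let $Q=2nU+1$, and consider the additive group
\[
G=\Z_q\times(\Z_Q)^d .
\]
For a \emph{seed} $\alpha\in\Z_q$, define $f^{\alpha,0}_{ij}=0\in G$ and
\[
f^{\alpha,k}_{ij}=\Big(\alpha^{\nu(i,\rho^k_i(j))},\ v^k_{ij}\bmod Q\Big)\in G\qquad(1\le k\le m).
\]
The sum $f^{\alpha,k}(s)\in G$ is the \emph{fingerprint} of $s$ on level $k$. For each seed and each $k\ge1$, the fingerprints of two consecutive levels partition $S^*$ into the (possibly empty) classes
\[
X^{\alpha,k}_{gh}=\{\,s\in S^*:\ f^{\alpha,k-1}(s)=g,\ f^{\alpha,k}(s)=h\,\}\qquad(g,h\in G).
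\]

\subsection{LP (compact): Flows of Matrices}\label{sec:flow}

The cost $c_s$ is a linear function of the matrix $\chi(s)\chi(s)^T$, so we use matrices as variables. For $X\subseteq S^*$, let
\[
\K(X)=\big\{\,Z\in\R^{I\times I}:\ Z=Z^T,\ \text{each row $(i,j)$ of $Z$ lies in }\cone\{\chi(s):s\in X,\ s_i=j\}\,\big\},
\]
where $\cone\emptyset=\{0\}$. This convex cone grows with $X$ and contains $\chi(s)\chi(s)^T$ for all $s\in X$. In general, it is larger than the cone generated by these matrices. We only need the following property.

\begin{lemma}\label{lem:cone}
For each $Z\in\K(X)$, there are $\pi^1,\dots,\pi^n\in\R^X_{\ge0}$ such that row $(i,j)$ of $Z$ equals $\sum_{s\in X:\,s_i=j}\pi^i_s\,\chi(s)$ for all $(i,j)$, and $\sum_{s\in X}\pi^i_s\,\chi(s)=\diag Z$ for all $i$.
\end{lemma}

\begin{proof}
The first property restates the definition. By this property and the symmetry of $Z$, entry $(i',j')$ of $\sum_s\pi^i_s\chi(s)$ is
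\[
\sum_jZ_{ij,i'j'}=\sum_jZ_{i'j',ij}=\sum_{s\in X:\,s_{i'}=j'}\pi^{i'}_s=Z_{i'j',i'j'}.\qedhere
\]
\end{proof}

For each seed, consider a network with a copy of $G$ on each level, and with all arcs between consecutive levels. The arc from $g$ on level $k-1$ to $h$ on level $k$ carries a matrix $W^{\alpha,k}_{gh}$, and these matrices are conserved at the inner nodes. All networks carry the same total $W$. We obtain the program
\begin{equation}\label{LPcomp}\tag{compact}
\begin{array}{crll}
\min&\multicolumn{3}{l}{\displaystyle \ip{\xi}{\diag W}-\sum_{(i,j),(i',j')\in I}\ip{a_{ij}}{a_{i'j'}}\,W_{ij,i'j'}}\\[4ex]
\text{s.t.}&\diag W&=\mu,\\[1ex]
&\displaystyle\sum_{g,h\in G}W^{\alpha,1}_{gh}&=W,&\forall\alpha\in\Z_q,\\[3.5ex]
&\displaystyle\sum_{g\in G}W^{\alpha,k}_{gh}&=\displaystyle\sum_{g\in G}W^{\alpha,k+1}_{hg},&\forall\alpha\in\Z_q,\ 1\le k<m,\ h\in G,\\[3.5ex]
&W^{\alpha,k}_{gh}&\in\K(X^{\alpha,k}_{gh}),&\forall\alpha\in\Z_q,\ 1\le k\le m,\ g,h\in G.
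\end{array}
\end{equation}
The cone constraints are written out as linear constraints in Section \ref{sec:upper}. Summing the conservation constraints over $h$ gives
\begin{equation}\label{eq:total}
\sum_{g,h\in G}W^{\alpha,k}_{gh}=W\qquad\text{for all $\alpha$ and $1\le k\le m$.}
\end{equation}

A feasible solution $w$ of LP \eqref{LPgen} \emph{lifts} to a feasible solution of LP \eqref{LPcomp} with the same objective value, namely
\[
W=\sum_{s\in S^*}w_s\,\chi(s)\chi(s)^T,\qquad W^{\alpha,k}_{gh}=\sum_{s\in X^{\alpha,k}_{gh}}w_s\,\chi(s)\chi(s)^T .
\]
For the way back, we look at the vectors $y^\alpha_h=\sum_{g}\diag W^{\alpha,m}_{gh}$ that arrive on the last level. We call a seed $\alpha$ \emph{resolved} in a given solution if, for every $h\in G$, there are $z_h\ge0$ and $s^h\in S^*$ with $y^\alpha_h=z_h\,\chi(s^h)$. Our main result is that this happens at optimality.

\begin{theorem}\label{thm:exact}
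For all points, weights, and mass vectors, LP \eqref{LPcomp} has optimal value $\varphi(\mu)$. In each optimal solution, more than half of the seeds are resolved. For each resolved seed, placing mass $z_h$ on $a(s^h)$ for all $h\in G$ gives a barycenter. Every barycenter arises in this way.
\end{theorem}

\section{Exactness}\label{sec:exact}

Fix $\mu$ and an optimal solution $\tau\in\R^I$ of the dual of LP \eqref{LPgen}. It is used only in the analysis. With $\ell=\xi-\tau$, the \emph{reduced costs} $\sigma_s$ satisfy
\begin{equation}\label{eq:dual}
\sigma_s:=c_s-\tau(s)=\ell(s)-\|a(s)\|^2\ge0\quad\text{for all }s\in S^*,\qquad\text{and}\qquad\ip{\tau}{\mu}=\varphi(\mu).
\end{equation}
For $1\le k\le m$, let $\theta_k=25\varepsilon_{k-1}^2>0$. We call $s$ \emph{$k$-light} if $\sigma_s<\theta_k$, and \emph{$k$-heavy} otherwise.

\subsection{Combinations of Small Reduced Cost}

There may be exponentially many $k$-light combinations, but they have few representatives.

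\begin{lemma}\label{lem:few}
For $1\le k\le m$, the set $\{s^{[k]}: s\text{ is $k$-light}\}$ has at most $N^{2d}$ elements.
\end{lemma}

\begin{proof}
For $u\in\R^d$, let $\beta(u)\in S^*$ be the combination whose $i$-th entry is the smallest $j$ that minimizes $\ell_{ij}-2\ip{u}{a_{ij}}$. It is determined by which of the inequalities
\[
\ell_{ij}-2\ip{u}{a_{ij}}\le\ell_{ij'}-2\ip{u}{a_{ij'}}\qquad(1\le i\le n,\ j<j')
\]
hold. These define $H\le\binom N2$ closed halfspaces. Pick one point $u$ for each pattern of valid inequalities that occurs. After a slight enlargement of the halfspaces, these points keep their patterns and lie in distinct open cells of an arrangement of at most $H$ hyperplanes. Such an arrangement has at most $\sum_{t=0}^d\binom Ht\le(H+1)^d\le N^{2d}$ cells \cite[Section 6.1]{mat}. So $\beta$ takes at most $N^{2d}$ values.

Now let $s$ be $k$-light and $u=a(s)$. It suffices to show that $s^{[k]}=\beta(u)^{[k]}$. Fix $i$, let $j=\beta(u)_i$, and let $s'$ arise from $s$ by replacing $s_i$ with $j$. With $\Delta=a_{ij}-a_{is_i}$, we have $a(s')=u+\Delta$. By the choice of $j$,
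\[
0\le\sigma_{s'}=\sigma_s+\big(\ell_{ij}-\ell_{is_i}-2\ip{u}{\Delta}\big)-\|\Delta\|^2\le\sigma_s-\|\Delta\|^2 .
\]
Hence $\|\Delta\|_\infty\le\sqrt{\sigma_s}<5\varepsilon_{k-1}$, so $(i,j)$ and $(i,s_i)$ lie in the same $k$-cluster.
\end{proof}

We call a seed $\alpha$ \emph{faithful} if the following holds for all $1\le k\le m$: any two $k$-light combinations with the same fingerprint $f^{\alpha,k}$ have the same $k$-representative and the same rounded mean $b^k$.

\begin{lemma}\label{lem:faithful}
More than half of the seeds are faithful.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:levels}(ii), $v^k(s)\in[-nU,nU]^d$. So the second component of the fingerprint determines $v^k(s)$. By \eqref{eq:rounded}, a seed is faithful as soon as the first component distinguishes the $k$-representatives of the $k$-light combinations for all $k$.

The first component is the value at $\alpha$ of the polynomial $\sum_iY^{\nu(i,s^{[k]}_i)}\in\Z_q[Y]$. Distinct representatives give distinct polynomials of degree at most $N$, and these agree on at most $N$ seeds. By Lemma \ref{lem:few}, the number of seeds that are not faithful is at most
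\[
m\binom{N^{2d}}{2}N<\frac{N^{4d+2}}2\le\frac q2.\qedhere
\]
\end{proof}

\subsection{Node Potentials}\label{sec:pot}

In this subsection, we fix a faithful seed and drop it from the notation. We bound the objective function by assigning a vector of potentials to each node of the network. Let
\[
\sigma^k_s=\sigma_s+\|r^k(s)\|^2 .
\]
This is the reduced cost of $s$ if its mass is placed on the rounded mean $b^k(s)$ instead of $a(s)$. On level $0$, we set $\psi^0_h=\ell$ for all $h\in G$, so that $\psi^0_h(s)=\sigma^0_s$. On the other levels, the potentials reproduce $\sigma^k_s$ where it is small, and they are of order $\theta_k$, up to a factor $2n$, elsewhere.

\begin{lemma}\label{lem:pot}
For $1\le k\le m$ and $h\in G$, there is a vector $\psi^k_h\in\R^I$ such that all $s$ with $f^k(s)=h$ satisfy
\begin{equation}\label{eq:pot}
\min\Big\{\sigma^k_s,\ \frac{\theta_k}{2n}\Big\}\ \le\ \psi^k_h(s)\ \le\ \min\Big\{\sigma^k_s,\ \frac{\theta_k}{2}\Big\}.
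\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be the common rounded mean $b^k(s)$ of the $k$-light combinations with $f^k(s)=h$. If there are none, let $u=0$. With $\kappa_{ij}=\ell_{ij}-2\ip{u}{a_{ij}}$, we have
\[
L_s:=\sigma_s+\|a(s)-u\|^2=\kappa(s)+\|u\|^2\qquad\text{for all }s\in S^*,
\]
and $L_s\ge0$. So the numbers
\[
\gamma_{ij}=\kappa_{ij}-\min_{j'}\kappa_{ij'}+\frac1n\min_{s\in S^*}L_s
\]
are nonnegative and satisfy $\gamma(s)=L_s$ for all $s$. Define $(\psi^k_h)_{ij}=\min\{\gamma_{ij},\theta_k/(2n)\}$. Truncating each of $n$ nonnegative summands gives
\[
\min\Big\{L_s,\ \frac{\theta_k}{2n}\Big\}\le\psi^k_h(s)\le\min\Big\{L_s,\ \frac{\theta_k}2\Big\}.
\]
Let $f^k(s)=h$. If $s$ is $k$-light, then $a(s)-u=r^k(s)$, so $L_s=\sigma^k_s$. If $s$ is $k$-heavy, then $L_s$ and $\sigma^k_s$ are both at least $\theta_k$, so neither minimum changes when $L_s$ is replaced by $\sigma^k_s$.
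\end{proof}

Let $\Gamma^k\in\R^{I\times I}$ be the Gram matrix of the remainders, with entries $\ip{r^k_{ij}}{r^k_{i'j'}}$. We use the entrywise scalar product for matrices. The objective function of LP \eqref{LPcomp} is $\ip{\xi}{\diag W}-\ip{\Gamma^0}{W}$, and $\Gamma^m=0$. The central step of the proof is that the potentials control the change from $\Gamma^{k-1}$ to $\Gamma^k$ along each arc.

\begin{lemma}\label{lem:arc}
Let $1\le k\le m$, $g,h\in G$, and $Z\in\K(X^k_{gh})$. Then
\[
\ip{\Gamma^{k-1}-\Gamma^k}{Z}\ \le\ \ip{\psi^{k-1}_g-\psi^k_h}{\diag Z}.
\]
\end{lemma}

\begin{proof}
Write $X=X^k_{gh}$ and $\varepsilon=\varepsilon_{k-1}$, so that $\theta_k=25\varepsilon^2$. The words light and heavy refer to level $k$. Let
\[
e_{ij}=r^{k-1}_{ij}-r^k_{ij}=b^k_{ij}-b^{k-1}_{ij},\qquad t_{ij}=r^{k-1}_{ij}+r^k_{ij}.
\]
By Lemma \ref{lem:levels}, these vectors have norm at most $2\varepsilon/n$. Thus $\|e(s)\|\le2\varepsilon$ and $\|t(s)\|\le2\varepsilon$ for all $s$.

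As the seed is faithful, the light combinations in $X$ have a common value of $b^k(s)$. They also have a common value of $b^{k-1}(s)$. For $k=1$ this is trivial, and for $k\ge2$ it holds because they are $(k-1)$-light and share the fingerprint $g$. So they have a common value $e^*$ of $e(s)$. If $X$ has no light combination, let $e^*=0$. In either case, $\|e^*\|\le2\varepsilon$.

\smallskip
\emph{An upper bound for the left side.} Take $\pi^1,\dots,\pi^n$ from Lemma \ref{lem:cone}, and let $\pi=\frac1n\sum_i\pi^i$. Then $\sum_s\pi_s\chi(s)=\diag Z$ as well. The matrix with entries $\ip{t_{ij}}{e_{i'j'}}$ differs from $\Gamma^{k-1}-\Gamma^k$ by a skew-symmetric matrix. Since $Z$ is symmetric,
\begin{align*}
\ip{\Gamma^{k-1}-\Gamma^k}{Z}&=\sum_{(i,j),(i',j')}Z_{ij,i'j'}\ip{t_{ij}}{e_{i'j'}}=\sum_{i=1}^n\sum_{s\in X}\pi^i_s\ip{t_{is_i}}{e(s)}\\
&=\sum_{i=1}^n\sum_{s\in X}\pi^i_s\ip{t_{is_i}}{e^*}+\sum_{i=1}^n\ \sum_{s\in X\text{ heavy}}\pi^i_s\ip{t_{is_i}}{e(s)-e^*}.
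\end{align*}
The first sum in the last line equals $\sum_{(i,j)}Z_{ij,ij}\ip{t_{ij}}{e^*}=\sum_s\pi_s\ip{t(s)}{e^*}$. In the second, each scalar product is at most $(2\varepsilon/n)\cdot4\varepsilon$. Therefore
\begin{equation}\label{eq:left}
\ip{\Gamma^{k-1}-\Gamma^k}{Z}\le\sum_{s\in X}\pi_s\ip{t(s)}{e^*}+8\varepsilon^2\sum_{s\in X\text{ heavy}}\pi_s .
\end{equation}

\emph{A lower bound for the right side.} All $s\in X$ satisfy
\begin{equation}\label{eq:tail}
\psi^{k-1}_g(s)\ge\min\{\sigma^{k-1}_s,\ 50\varepsilon^2\}.
\end{equation}
For $k=1$, this follows from $\psi^0_g(s)=\sigma^0_s$. For $k\ge2$, it follows from \eqref{eq:pot}, because Lemma \ref{lem:levels}(ii) and $N^2\ge(n+1)^2\ge4n$ give
\[
\frac{\theta_{k-1}}{2n}=\frac{25\varepsilon_{k-2}^2}{2n}\ge\frac{25N^2\varepsilon^2}{2n}\ge50\varepsilon^2 .
\]
If $s\in X$ is light, then $\sigma^{k-1}_s<25\varepsilon^2+\varepsilon^2$. So \eqref{eq:tail} and the upper bound in \eqref{eq:pot} yield
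\[
\psi^{k-1}_g(s)-\psi^k_h(s)\ge\sigma^{k-1}_s-\sigma^k_s=\|r^{k-1}(s)\|^2-\|r^k(s)\|^2=\ip{t(s)}{e(s)}=\ip{t(s)}{e^*}.
\]
If $s\in X$ is heavy, then $\sigma^{k-1}_s\ge25\varepsilon^2$. As $\ip{t(s)}{e^*}\le4\varepsilon^2$, the same two bounds yield
\[
\psi^{k-1}_g(s)-\psi^k_h(s)\ge25\varepsilon^2-\tfrac{25}2\varepsilon^2\ge\ip{t(s)}{e^*}+8\varepsilon^2 .
\]
We multiply these inequalities by $\pi_s$ and sum over $X$. On the left, we obtain $\ip{\psi^{k-1}_g-\psi^k_h}{\diag Z}$. On the right, we obtain the right side of \eqref{eq:left}.
\end{proof}

\subsection{From Optimal Solutions to Barycenters}

It remains to add up the inequalities for all arcs of one network.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Consider a feasible solution of LP \eqref{LPcomp} with objective value $V$, and a faithful seed $\alpha$. We apply Lemma \ref{lem:arc} to each $W^{\alpha,k}_{gh}$ and sum over $k$, $g$, and $h$. By \eqref{eq:total}, the left sides add up to $\ip{\Gamma^0-\Gamma^m}{W}=\ip{\Gamma^0}{W}$. On the right, the potentials of the levels $1,\dots,m-1$ cancel by the conservation constraints. What remains is
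\[
\ip{\Gamma^0}{W}\le\ip{\ell}{\mu}-\sum_{h\in G}\ip{\psi^m_h}{y^\alpha_h}.
\]
The classes $X^{\alpha,m}_{gh}$ partition $S^*$. Applying Lemma \ref{lem:cone} to the matrices $W^{\alpha,m}_{gh}$, we find $w\in\R^{S^*}_{\ge0}$ with
\begin{equation}\label{eq:last}
y^\alpha_h=\sum_{s:\,f^{\alpha,m}(s)=h}w_s\,\chi(s)\qquad\text{for all }h\in G.
\end{equation}
By \eqref{eq:dual}, we have $V=\ip{\xi}{\mu}-\ip{\Gamma^0}{W}=\varphi(\mu)+\ip{\ell}{\mu}-\ip{\Gamma^0}{W}$. Together with \eqref{eq:pot} and $\sigma^m_s=\sigma_s$, this gives
\begin{equation}\label{eq:gap}
V-\varphi(\mu)\ \ge\ \sum_{h\in G}\ip{\psi^m_h}{y^\alpha_h}\ \ge\ \sum_{s\in S^*}w_s\min\Big\{\sigma_s,\ \frac{\theta_m}{2n}\Big\}\ \ge\ 0 .
\end{equation}
The lift of an optimal solution of LP \eqref{LPgen} has value $\varphi(\mu)$, so this is the optimal value.

Now suppose that the solution is optimal. Since $\theta_m>0$, \eqref{eq:gap} shows that $\sigma_s=0$ whenever $w_s>0$. Combinations with $\sigma_s=0$ are $m$-light and are their own $m$-representatives, so they have distinct fingerprints on level $m$. Hence each sum in \eqref{eq:last} has at most one nonzero term. Thus every faithful seed is resolved. By Lemma \ref{lem:faithful}, these are more than half of all seeds.

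Next, let $\alpha$ be any resolved seed, faithful or not. The matrix $Z_h=\sum_gW^{\alpha,m}_{gh}$ lies in $\K(S^*)$ and has diagonal $z_h\chi(s^h)$. So each vector $\pi^i$ that Lemma \ref{lem:cone} provides for $Z_h$ has the entry $z_h$ at $s^h$ and vanishes elsewhere. It follows that $Z_h=z_h\chi(s^h)\chi(s^h)^T$. By \eqref{eq:total}, $W=\sum_hZ_h$, and so
\[
\sum_{h\in G}z_h\,\chi(s^h)=\mu,\qquad\sum_{h\in G}z_h\,c_{s^h}=V=\varphi(\mu).
\]
The $z_h$ therefore define an optimal solution of LP \eqref{LPgen}, and hence a barycenter by Proposition \ref{prop:mot}.

Finally, every barycenter comes from an optimal solution $w$ of LP \eqref{LPgen}. Its lift is optimal and satisfies \eqref{eq:last} with this $w$. So every faithful seed returns the given barycenter.
\end{proof}

\section{Model Sizes}\label{sec:size}

We first count the variables and constraints of LP \eqref{LPcomp}. Then we show that the exponent has to grow linearly with $d$ for every model.

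\subsection{Arbitrary Data: An Upper Bound}\label{sec:upper}

The classes $X=X^{\alpha,k}_{gh}$ can be exponentially large. But a fingerprint is a sum with one term from each measure, so their members correspond to paths in a small network.

Fix a class $X$ and a row index $(i,j)$. Consider the acyclic network with nodes $(i',g',h')\in\{0,\dots,n\}\times G\times G$. For all $g',h'\in G$, and all $(i',j')\in I$ with $i'\ne i$ or $j'=j$, it has an arc
\[
(i'-1,\ g',\ h')\ \longrightarrow\ \big(i',\ g'+f^{\alpha,k-1}_{i'j'},\ h'+f^{\alpha,k}_{i'j'}\big)\qquad\text{with label }(i',j').
\]
The label sequences of the paths from the source $(0,0,0)$ to the sink $(n,g,h)$ are exactly the combinations $s\in X$ with $s_i=j$. A nonnegative flow that is conserved at all other nodes decomposes into such paths. Hence a vector lies in $\cone\{\chi(s):s\in X,\ s_i=j\}$ if and only if there is such a flow for which each entry $(i',j')$ of the vector equals the total flow on the arcs with label $(i',j')$.

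We use these constraints for each of the $N$ rows, and add the equations for symmetry. This describes $\K(X)$ by $O(N^2|G|^2)$ nonnegative variables and equations, with coefficients in $\{0,\pm1\}$ and right-hand side zero. There are at most $qN|G|^2$ classes. The total size is thus $O(qN^3|G|^4)=O(N^3q^5Q^{4d})$, where $q\le2N^{4d+2}$ and $Q=10dn^2N^2+1\le10dN^4$. We have shown the following.

\begin{theorem}\label{thm:size}
For all points in $\R^d$ and all weights, LP \eqref{LPcomp} is a model that can be written in standard form with
\[
O\big((10d)^{4d}N^{36d+13}\big)=(dN)^{O(d)}
\]
variables and constraints. All entries of its constraint matrix lie in $\{0,\pm1\}$.
\end{theorem}

Table \ref{tab:sizes} compares this bound to the sizes determined in \cite{bp}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}\hline
Model&Variables&Constraints\\\hline
(original)&$np^{n+1}+p^n$&$np^n+np$\\\hline
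(reduced)&$(n+1)p^n$&$np^n+np$\\\hline
(general), best version of (hybrid)&$p^n$&$np$\\\hline
(compact)&$(dnp)^{O(d)}$&$(dnp)^{O(d)}$\\\hline
\end{tabular}
\caption{Model sizes for $n$ measures in $\R^d$ with $p$ points each, in general position.}\label{tab:sizes}
\end{table}

\subsection{Grid Data: A Lower Bound}\label{sec:lower}

Our lower bound already holds in the setting of \cite[Theorem 6]{bp}. It uses the following result of Kaibel and Weltge \cite[Theorem 1]{kw}, which sharpens a theorem of Fiorini et al.\ \cite{fmptw}.

\begin{proposition}\label{prop:kw}
A polyhedron that can be mapped affinely onto the correlation polytope $\mathrm{COR}(M)=\conv\{\zeta\zeta^T:\zeta\in\{0,1\}^M\}$ has at least $1.5^M$ facets.
\end{proposition}

We place one measure on each coordinate plane of a grid. As in \cite{ght}, the bits of $\zeta$ are split into groups; here each group forms one coordinate of a grid point.

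\begin{theorem}\label{thm:lower}
Let $d\ge3$, and let $K\ge2$ be a power of two. There are $n=\binom d2$ support sets in the grid $\{0,\dots,K-1\}^d$, with $N=nK^2$ points in total, such that every model for these sets and the weights $\lambda_i=1/n$ has at least
\[
K^{d\log_21.5}-N\ \ge\ K^{0.58d}-N
\]
inequalities. For fixed $d\ge4$, this is $\Omega(N^{0.29d})$.
\end{theorem}

\begin{proof}
We index the measures by the two-element subsets $E$ of $\{1,\dots,d\}$. The support set for $E$ consists of the $K^2$ grid points whose coordinates outside of $E$ vanish. A combination $s$ picks a point $x^E$ from each set, and
\[
c_s=\frac1n\sum_E\|x^E\|^2-\frac1{n^2}\Big\|\sum_Ex^E\Big\|^2 .
\]
Each coordinate belongs to $d-1$ of the sets $E$. The Cauchy--Schwarz inequality, applied in each coordinate, gives $\|\sum_Ex^E\|^2\le(d-1)\sum_E\|x^E\|^2$. Equality holds if and only if there is a grid point $x$ such that each $x^E$ agrees with $x$ on $E$. We denote this combination by $s^x$.

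Let $\tau$ assign the value $\big(\frac1n-\frac{d-1}{n^2}\big)\|x'\|^2$ to each support point $x'$. Then $c_s\ge\tau(s)$ for all $s$, with equality exactly for the combinations $s^x$. By Proposition \ref{prop:mot}, every mass vector satisfies $\varphi(\mu)\ge\ip{\tau}{\mu}$, with equality exactly on
\[
F=\conv\big\{\chi(s^x):x\in\{0,\dots,K-1\}^d\big\}.
\]

Consider a model with $R$ inequalities, including sign constraints. Treat $\mu$ as a variable, require it to be a mass vector, and require the objective function to equal $\ip{\tau}{\mu}$. This defines a polyhedron with at most $R+N$ facets whose projection to the $\mu$-variables is $F$.

The binary expansions of the coordinates identify the grid points $x$ with the vectors $\zeta\in\{0,1\}^M$, where $M=d\log_2K$. For any two bit positions, possibly equal, choose a set $E$ that contains the coordinates they belong to. The product of the two bits of $x$ is the sum of the entries of $\chi(s^x)$ over those support points for $E$ in which both bits are one. So there is a linear map that sends $\chi(s^x)$ to $\zeta\zeta^T$ for all $x$, and thus sends $F$ onto $\mathrm{COR}(M)$. Proposition \ref{prop:kw} gives $R+N\ge1.5^M=K^{d\log_21.5}$.
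\end{proof}

For $K=2$, we get $N=2d(d-1)$ and at least $1.5^d-N$ inequalities. So there are no models of polynomial size when the dimension is allowed to grow.

\section{Preprocessing and Running Time}\label{sec:time}

It is NP-hard to decide whether a given point is a weighted mean \cite[Section 4.1]{bp}. This is an obstacle to the setup of models that list these means. LP \eqref{LPcomp} does not list them, and we now show that it can be set up efficiently. For its solution we rely, as \cite{bp} does, on the theorem of Tardos \cite{t}.

\begin{proposition}\label{prop:tardos}
A linear program in standard form, with an integral constraint matrix and with rational objective and right-hand side, can be solved by a number of arithmetic operations and comparisons that is polynomial in the encoding length of the matrix alone. All intermediate numbers have encoding length polynomial in that of the whole program.
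\end{proposition}

\begin{theorem}\label{thm:strong}
Let $d$ be fixed. For all rational points, masses, and weights, a sparse barycenter can be computed deterministically in strongly polynomial time. The number of arithmetic operations and comparisons is $N^{O(d)}$.
\end{theorem}

\begin{proof}
\emph{Setup.} There are at most $N$ levels, and the clusters of a level are found by $O(dN^2)$ operations. Each coordinate of $v^k_{ij}$ is an integer in $[-U,U]$. It can be found by binary search, so no rounding operation is needed. Each $D_k$ is a difference of two coordinates of the points $a_{ij}$, so the encoding lengths do not grow from level to level. The prime $q$, the fingerprints, and the networks of Section \ref{sec:upper} only involve integers of absolute value $N^{O(d)}$. They can be computed by enumeration in $N^{O(d)}$ operations. The objective coefficients are polynomials of degree at most four in the input numbers.

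\emph{Solution.} By Theorem \ref{thm:size} and Proposition \ref{prop:tardos}, we obtain an optimal solution in $N^{O(d)}$ operations. We inspect the vectors $y^\alpha_h$ until we find a resolved seed. By Theorem \ref{thm:exact} and its proof, such a seed exists and gives an optimal solution $w$ of LP \eqref{LPgen} with at most $|G|$ positive entries.

\emph{Sparsity.} As long as $w$ has more than $N-n+1$ positive entries, pick $N-n+2$ of them. Their columns are linearly dependent. By Cramer's rule, we can compute in polynomial time a nonzero integral vector $\eta$, supported on these entries, with $\sum_s\eta_s\chi(s)=0$ and $|\eta_s|\le N!$. Both $\eta$ and $-\eta$ are feasible directions at the optimal solution $w$, so $\sum_s\eta_sc_s=0$. As $\sum_s\eta_s=0$, some entry of $\eta$ is negative. We move in direction $\eta$ until an entry of $w$ vanishes. There are at most $|G|$ such steps. Each of them multiplies a common denominator of $w$ by at most $N!$, and the entries stay in $[0,1]$. So the encoding lengths remain polynomial. By Proposition \ref{prop:mot}, the final $w$ gives a sparse barycenter.
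\end{proof}

\section{Concluding Remarks}\label{sec:conc}

In fixed dimension, the Discrete Barycenter Problem has an exact model of polynomial size and a strongly polynomial algorithm, with no assumptions on the points or the weights. The best possible exponent for the model size is $\Theta(d)$.

A model can also be used as a part of a larger program, because the masses may be treated as variables. For example, suppose that each mass is only required to lie in a given interval, as in the trimming of outliers. Adding these bounds and the equations $\sum_j\mu_{ij}=1$ to LP \eqref{LPcomp} keeps the matrix entries in $\{0,\pm1\}$. So, for fixed $d$, admissible masses that minimize $\varphi$ and a barycenter for them can be found in strongly polynomial time, too.

Two questions remain open. The first is the gap between the constants $0.29$ and $36$ in the exponents of Theorems \ref{thm:lower} and \ref{thm:size}. We chose our parameters for a short proof, and a much smaller exponent would be needed for computations. Is there always a model of size $N^{d+O(1)}$? The second is whether hashing is necessary. In particular, we do not know whether a program that only uses consistent joint distributions of $O(d)$ measures at a time is already exact.

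\end{document}
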